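# ON THE ASYMPTOTIC ORACLE COMPLEXITY OF HYBRID PROXIMAL BUNDLE METHODS FOR MAXIMAL MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

We construct a bundle method for finding a zero of a maximal monotone operator $T$ with domain $\mathbb R^n$, given an oracle that returns one element of $T(x)$. Its serious steps are hybrid proximal steps, and it converges whenever a zero exists. Suppose that $T^{-1}$ is differentiable at the origin, which is the case for almost every solvable right-hand side, and let $d$ be the corank of the derivative. If $d\ge1$, the error after $N$ oracle calls, null steps included, is at most $6\cdot2^{-cN/d}$ for all large $N$. The constant $c$ is absolute, so the asymptotic rate depends neither on $n$ nor on any condition number. If $d=0$, convergence is superlinear in $N$. The method is not told $d$. For $d\ge 1$, no deterministic method can guarantee an exponent that is better by more than an absolute factor.

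## 1. Introduction

Let $T$ be a maximal monotone operator with domain $\mathbb R^n$. We are concerned with the inclusion

$$0\in T(x), \tag{1}$$

whose solution set $S=T^{-1}(0)$ is assumed nonempty. The operator is known only through an *oracle*, which receives $x$ and returns one element of $T(x)$, of its own choosing.

A bundle method for this setting was proposed in [3]. Sagastizábal and Solodov [20] connected it with the hybrid proximal algorithm of [22]. Their main result, [20, Theorem 4.1], asserts that the serious steps, if there are infinitely many, are hybrid proximal steps and converge to a solution. It also asserts that they converge linearly if, for some $L,\gamma>0$,

$$v\in T(x),\ \|v\|\le\gamma\quad\Longrightarrow\quad \operatorname{dist}(x,S)\le L\|v\| . \tag{2}$$

That rate depends on $L$, and it leaves the null steps uncounted.

When all oracle calls are counted, the best general tool we know is the theory of accuracy certificates of Nemirovski, Onn and Rothblum [14]; see also [19]. It gives residuals of order $2^{-cN/n}$ after $N$ calls. This rate is governed by the dimension of the whole space, even if $T$ jumps in only one direction.

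More is known for convex minimization. The $\mathcal{VU}$-algorithm [12] separates smooth from nonsmooth directions and is superlinear in its serious steps. Rates that count all calls have been obtained under quadratic growth, together with an active manifold [7] or finitely many smooth pieces [11,25]. These rates depend on condition numbers. The cutting-plane method of [9] adapts to the number of directions discovered among the subgradients, but smooth directions contribute to that number too.

We show that, asymptotically, only the nonsmooth directions have to be paid for. Our hypothesis is that $T^{-1}$ is differentiable at the single point $0$. It has been used for proximal algorithms in [17,5], and it is generic by a theorem of Mignot [13]. Let $d$ be the dimension of the kernel of the derivative. We give one method, which needs no constants of the problem and has the following properties:

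- It converges to a solution of (1), and its serious steps are steps of the hybrid proximal extragradient method [21].
- Under (2), the error after $N$ calls is eventually at most $6\cdot 2^{-cN/n}$, where $c=10^{-4}$. The serious steps, if infinitely many, converge Q-superlinearly.
- If $T^{-1}$ is differentiable at $0$, then $n$ can be replaced by $d$ when $d\ge1$. Convergence is superlinear in $N$ when $d=0$.

The third property is our contribution. The first two can also be obtained by combining [14] with [21]. For semialgebraic $T$ and almost every solvable right-hand side, $d$ is the dimension of the set $T(\bar x)$ at the solution $\bar x$. We also prove that the order $N/d$ of the exponent is optimal among deterministic methods.

In § 2 we collect the facts needed about hybrid proximal steps and differentiability. In § 3 we solve a sequence of low-dimensional inclusions on parallel slices and bound their *combined* cost, which is the main estimate of the paper. Section 4 contains the method, its analysis and the lower bound.

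Logarithms are to base 2, and $B(x,r)$ is a closed Euclidean ball. We use freely that $T$ has a closed graph, is bounded on bounded sets, and has everywhere defined single-valued resolvents [18, Chapter 12].

## 2. Hybrid proximal steps and regularity of the inverse

For $\varepsilon\ge0$, the enlargement $T^\varepsilon(y)$ of [2] consists of all $v$ such that $\langle v-w,y-z\rangle\ge-\varepsilon$ whenever $w\in T(z)$. A step of the hybrid proximal extragradient method (HPE) [21] from $x$, with parameters $\mu>0$ and $\sigma\in[0,1)$, has the form

$$v\in T^\varepsilon(y),\qquad \|v+\mu(y-x)\|^2+2\mu\varepsilon\le\sigma^2\mu^2\|y-x\|^2,\qquad x^+=x-v/\mu . \tag{3}$$

The next estimates are from [21,23]. We include their short proof.

**Lemma 2.1** *Let $v\in T^\varepsilon(y)$, $p=x-v/\mu$ and $E=\|y-p\|^2+2\varepsilon/\mu$. Let $\hat x$ be the exact proximal point, defined by $\mu(x-\hat x)\in T(\hat x)$. Then:*

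*(i) $\|y-\hat x\|^2+\|p-\hat x\|^2\le E$.*

*(ii) $\|p-x^*\|^2\le\|x-x^*\|^2-\|y-x\|^2+E$ for all $x^*\in S$.*

*(iii) $\|x-\hat x\|\le\operatorname{dist}(x,S)$.*

**Proof.** The definition of $T^\varepsilon$ gives $\langle\hat x-p,y-\hat x\rangle\ge-\varepsilon/\mu$ and $\langle x-p,y-x^*\rangle\ge-\varepsilon/\mu$. Items (i) and (ii) follow from the identities

$$\|y-p\|^2=\|y-\hat x\|^2+\|p-\hat x\|^2+2\langle \hat x-p,y-\hat x\rangle,$$
$$\|x-x^*\|^2-\|p-x^*\|^2=\|y-x\|^2-\|y-p\|^2+2\langle x-p,y-x^*\rangle .$$

For (iii), apply (ii) with $y=p=\hat x$ and $\varepsilon=0$. ∎

**Remark 2.1** In [20] the step is instead required to satisfy the test of [22],

$$\|v+\mu(y-x)\|\le\sigma\max\{\|v\|,\mu\|y-x\|\},$$

where $v$ is an oracle answer at $y$. No method can always achieve this with a fixed $\sigma<1$. Take $T=\partial(|x_1|+x_2^2/2)$, with an oracle whose answers have the form $v=(\pm1,y_2)$. The test forces $y\ne x$ and $\langle v,x-y\rangle\ge\sqrt{1-\sigma^2}\,\|v\|\|x-y\|$. But at $x=(0,a)$ with $0<a<\sqrt{1-\sigma^2}$,

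$$\langle v,x-y\rangle=-|y_1|+y_2(a-y_2)\le a\|v\|\|x-y\| .$$

This is why we work with (3). The proof of [20, Theorem 4.1] obtains the test from the inequality $\alpha^2+(1-2\theta)\beta^2\le2(1-\theta)\alpha^2$, with $\alpha\ge\beta\ge0$ and $\theta>1/2$, which holds only if $\alpha=\beta$. We make no use of that theorem.

We say that $T^{-1}$ is *differentiable at $0$* if there are a point $\bar x$ and a matrix $H$ such that, for every $\eta>0$,

$$\emptyset\ne T^{-1}(v)\subset B(\bar x+Hv,\ \eta\|v\|)\quad\text{for all sufficiently small } v. \tag{4}$$

In this case we put

$$d:=\dim\ker H .$$

Condition (4) implies that $S=\{\bar x\}$ and that (2) holds. By monotonicity, $\langle Hv,v\rangle\ge0$ for all $v$. If $Hv=0$, then $v$ minimizes this quadratic form, so $(H+H^\top)v=0$. Hence $\ker H=\ker H^\top$, and

$$H\text{ maps }(\ker H)^\perp\text{ bijectively onto itself.} \tag{5}$$

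**Theorem 2.1** *[13]; see also [18, Chapter 12]. For Lebesgue-almost every $b$ in the range of a maximal monotone operator $T$ on $\mathbb R^n$, the operator $(T-b)^{-1}$ is differentiable at $0$.*

**Remark 2.2** Condition (4) does not require $T$ to be continuous. For example, let $T=G+\partial\max\{f_0,\dots,f_p\}$, where $G$ is $C^1$ and strongly monotone and the $f_i$ are $C^2$ and convex. Suppose that all $f_i$ are active at $\bar x$, with affinely independent gradients and positive multipliers. The implicit function theorem gives (4), with $\ker H$ spanned by the vectors $\nabla f_i(\bar x)-\nabla f_0(\bar x)$. This is the $\mathcal V$-space of [12], and $d=p$ however large $n$ is.

## 3. Bundles on parallel slices

In this section $F$ is a monotone operator with domain $\mathbb R^n$, bounded on bounded sets and given by an oracle.

### 3.1. Certificates and cutting planes

A *bundle* is a finite set of pairs $(z^i,w^i)$ with $w^i\in F(z^i)$. Its *model* is

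$$\psi(x):=\max_i\langle w^i,x-z^i\rangle .$$

We call the bundle *$\delta$-tight* on a polytope $Q$ if $\psi\ge-\delta$ on $Q$. This can be tested by a linear program. By duality, it holds exactly when there is $\lambda$ in the unit simplex such that

$$\sum_i\lambda_i\langle w^i,z^i-x\rangle\le\delta\quad\text{for all }x\in Q. \tag{6}$$

Following [14], we call $\lambda$ a *certificate*.

Let $Q$ be a polytope in an affine subspace of dimension $m\ge1$. Denote by $\omega(Q)$ the largest $m$-dimensional volume of an ellipsoid contained in $Q$, divided by the volume of the unit ball. When $m=0$, put $\omega(Q)=1$. The function $\omega$ is monotone under inclusion, invariant under translations and homogeneous of degree $m$.

Suppose that $Q$ has dimension $m\ge1$. Khachiyan's inequality [10] states that a hyperplane through the center of its largest ellipsoid divides $Q$ into two parts, each with $\omega$ at most $0.85\,\omega(Q)$. Note that $0.85<2^{-1/5}$. The following is the method of inscribed ellipsoids [24], with tightness as the stopping test.

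**Algorithm 3.1 Cutting-Plane Routine, CUT$(F,Q,\delta)$**

The input is an $m$-dimensional polytope $Q$ and a tolerance $\delta>0$. Set $Q_1:=Q$ and $i:=1$.

**Oracle call.** Let $z^i$ be the center of the largest ellipsoid in $Q_i$, and obtain $w^i\in F(z^i)$. Let $\psi_i$ be the model of the first $i$ pairs.

**Test.** If $\psi_i\ge-\delta$ on $Q$, return the bundle and a certificate. Otherwise set $Q_{i+1}:=\{x\in Q\mid\psi_i(x)\le0\}$, increase $i$ by one and repeat. ∎

For $m=0$ the routine stops after one call.

**Lemma 3.1** *If CUT$(F,Q,\delta)$ makes at least $N$ calls, then for every $t\ge0$,*

$$\omega(\{x\in Q\mid\psi_N(x)\le t\})\le(1+t/\delta)^m\,2^{-(N-1)/5}\,\omega(Q). \tag{7}$$

*If the elements of $F(Q)$ have norm at most $M$, the routine stops after at most $1+5m\log(1+M\operatorname{diam}Q/\delta)$ calls.*

**Proof.** The case $N=1$ of (7) is trivial. If $N\ge2$, some $x'\in Q$ has $\psi_{N-1}(x')<-\delta$. Hence $Q_1,\dots,Q_N$ have dimension $m$, and the first $N-1$ cuts are nonconstant on $Q$. Khachiyan's inequality gives $\omega(Q_N)\le2^{-(N-1)/5}\omega(Q)$.

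By convexity, the homothety with center $x'$ and ratio $\delta/(\delta+t)$ maps $\{x\in Q\mid\psi_{N-1}(x)\le t\}$ into $Q_N$. Since $\psi_N\ge\psi_{N-1}$, this proves (7). For the last assertion take $t=M\operatorname{diam}Q$, so that the set in (7) is $Q$. ∎

### 3.2. Chord steps between slices

Let $W\neq\{0\}$ be a subspace of codimension $m$, and let $\Pi$ be the orthogonal projection onto $W$. Solving the inclusion along the $m$-dimensional slice $\{x\mid\Pi x=\xi\}$ produces a value of $F$ that lies in $W$. If this value is nearly an invertible affine function of $\xi$, we can drive it towards zero by the classical chord method [16].

Solving each slice from scratch would make the total cost quadratic in the number of correct digits. We avoid this by carrying the cuts from one slice to the next. They are relaxed by enough to remain valid on all later slices.

**Algorithm 3.2 Slicing Routine (SR)**

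The input consists of $F$, a polytope $X\subset\mathbb R^n$, the subspace $W$, a linear map $A:W\to W$, a point $\xi^0\in W$, numbers $r_0,\rho\in(0,1)$, and an integer $J\ge1$. Put $r_j:=\rho^jr_0$ and $P:=X$.

**Evaluation at $(\xi,r)$.** This subroutine is used by the two steps below. Let $Q:=\{x\in P\mid\Pi x=\xi\}$. Abandon SR if $Q$ is empty or has dimension less than $m$. Otherwise run CUT$(F,Q,\rho^{14}r^2)$, obtaining pairs $(z^i,w^i)$, their model $\psi$ and a certificate $\lambda$. Find $g\in W$ such that

$$\sum_i\lambda_i\langle w^i,z^i-x\rangle\le\rho^{14}r^2+\langle g,\xi-\Pi x\rangle\quad\text{for all }x\in P. \tag{8}$$

Then replace $P$ by $\{x\in P\mid\psi(x)\le r^2/\rho^2\}$ and return $g$.

**Chord steps.** For $j=0,\dots,J-1$, evaluate at $(\xi^j,r_j)$ and set $\xi^{j+1}:=\xi^j-Ag$.

**Closing step.** Take an orthonormal basis $\{u_l\}$ of $W$. Evaluate at $(\xi^J\pm\rho^3r_JAu_l,\ r_J)$ for each $l$ and each sign. Return the union of all bundles generated. ∎

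**Remark 3.1** A vector $g$ satisfying (8) exists by (6) and linear programming duality. It is a multiplier of the constraint $\Pi x=\xi$ when the left side of (8) is maximized over $Q$. Reduced operators are formed in a related way in the decomposition scheme of [6]. A single volume estimate spanning several phases appears in [8], for saddle-point problems with a prescribed low-dimensional block.

**Proposition 3.1** *Let the elements of $F(X)$ have norm at most $M$, where $M\ge1$, and suppose that*

$$\rho\le1/(10n),\qquad\|A\|\le1/\rho,\qquad\|A^{-1}\|\le1/\rho. \tag{9}$$

*Suppose that there is $\bar\xi\in W$ with $\|\xi^0-\bar\xi\|\le\rho^9r_0$. Suppose also that for each $v\in W$ with $\|v\|\le r_0$ there is $x(v)\in F^{-1}(v)$ such that*

$$B(x(v),1)\subset X,\qquad\|\Pi x(v)-\bar\xi-Av\|\le\rho^9\max\{\|v\|,r_J\}. \tag{10}$$

*Then SR is not abandoned, and it returns a bundle that is $r_J^2$-tight on $X$. With $J':=J+2n$, the number of oracle calls is at most*

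$$J'+5m\left(\log\frac{M\operatorname{diam}X}{r_J^2}+17J'\log\frac1\rho\right). \tag{11}$$

**Proof.** Put $\beta:=r_J^2/M\le 1$. For $r\in[r_J,r_0]$, let $K(r)$ be the closed convex hull of $\{x(v)\mid v\in W,\ \|v\|\le r\}$. This set is compact. Given a unit vector $q\in W$, take $v=rA^\top q/\|A^\top q\|$. By (9) and (10),

$$\langle q,\Pi x(v)-\bar\xi\rangle\ge(\rho-\rho^9)r\ge6\rho^2r .$$

Comparing support functions, we obtain

$$\Pi K(r)\supset W\cap B(\bar\xi,6\rho^2r). \tag{12}$$

Call an evaluation at $(\xi,r)$ *regular* if, when it begins,

$$K(r)+B(0,\beta)\subset P\qquad\text{and}\qquad\|A^{-1}(\xi-\bar\xi)\|\le2\rho^3r. \tag{13}$$

For a regular evaluation, $\|\xi-\bar\xi\|\le2\rho^2r$. By (12), the slice $Q$ then contains an $m$-dimensional ball of radius $\beta$, so SR is not abandoned.

*Step 1: a regular evaluation preserves the inclusion in (13).* Let $v\in W$ with $\|v\|\le r$. Since $\Pi z^i=\xi$, monotonicity gives

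$$\langle w^i,x(v)-z^i\rangle\le\langle v,x(v)-z^i\rangle=\langle v,\Pi x(v)-\xi\rangle. \tag{14}$$

The right side is at most $(\rho^{-1}+\rho^9+2\rho^2)r^2\le2r^2/\rho$. The model $\psi$ is convex and $M$-Lipschitz. Hence $\psi\le2r^2/\rho+M\beta\le r^2/\rho^2$ on $K(r)+B(0,\beta)$, as required.

*Step 2: a regular evaluation returns $g$ with*

$$\|g-A^{-1}(\xi-\bar\xi)\|\le2\rho^5r. \tag{15}$$

Take $x=x(v)$ in (8) and use (14). This gives

$$\langle g-v,\Pi x(v)-\xi\rangle\le\rho^{14}r^2\quad\text{for all }v\in W,\ \|v\|\le r .$$

Put $g^*:=A^{-1}(\xi-\bar\xi)$ and $e:=g-g^*$, and assume $e\ne0$. Choose $v=g^*+h$ with $h=\rho^7rA^\top e/\|A^\top e\|$. Then $\|v\|\le r$, and $\Pi x(v)-\xi=Ah+\theta$ with $\|\theta\|\le\rho^9r$. Thus $\langle e-h,Ah+\theta\rangle\le\rho^{14}r^2$. Since $\langle e,Ah\rangle\ge\rho^8r\|e\|$ and $\langle h,Ah\rangle\le\rho^{13}r^2$, it follows that

$$(\rho^8-\rho^9)\,r\|e\|\le(\rho^{13}+\rho^{14}+\rho^{16})\,r^2 .$$

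As $\rho\le1/10$, this implies (15).

*Step 3: all evaluations are regular.* We argue by induction. The inclusion in (13) holds initially by (10). It persists by Step 1, because $r$ never increases. Moreover,

$$\|A^{-1}(\xi^j-\bar\xi)\|\le2\rho^4r_j,\qquad j=0,\dots,J .$$

For $j=0$ this follows from the hypotheses. It passes from $j$ to $j+1$ by (15), since $A^{-1}(\xi^{j+1}-\bar\xi)=A^{-1}(\xi^j-\bar\xi)-g$.

At a closing evaluation, $\|A^{-1}(\xi-\bar\xi)\|\le(2\rho^4+\rho^3)r_J\le2\rho^3r_J$, so it is regular too. By (15), its output satisfies

$$\|g\mp\rho^3r_Ju_l\|\le(2\rho^4+2\rho^5)r_J\le\rho^3r_J/\sqrt n. \tag{16}$$

*Step 4: tightness.* Let $\Psi$ be the model of the returned bundle. It suffices to consider $x\in X$ with $\Psi(x)\le0$. Such a point belongs to $P$ throughout the run.

Put $q:=\Pi x-\bar\xi$, and choose $l$ and a sign with $\pm\langle u_l,q\rangle\ge\|q\|/\sqrt n$. For the corresponding closing evaluation, (16) gives $\langle g,q\rangle\ge0$ and $\|g\|\le2\rho^3r_J$. Therefore (8) yields

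$$-\Psi(x)\le\sum_i\lambda_i\langle w^i,z^i-x\rangle\le\rho^{14}r_J^2+\langle g,\xi-\bar\xi\rangle\le(\rho^{14}+4\rho^5)r_J^2\le r_J^2 .$$

*Step 5: the number of calls.* There are at most $J'$ evaluations. Consider one of them, at $(\xi,r)$, which makes $N$ calls. Let $Q$ and $Q^+$ be its slice before and after the update of $P$. By (7),

$$\omega(Q^+)\le(1+\rho^{-16})^m\,2^{-(N-1)/5}\,\omega(Q).$$

Let the next evaluation be at $(\xi',r')$, with slice $Q'$. Since $r'\le r$, we have $\|2\xi-\xi'-\bar\xi\|\le6\rho^2r$. By (12) and Step 1, the updated $P$ contains a point $x''$ with $\Pi x''=2\xi-\xi'$. Convexity of $P$ gives $\frac12(x''+Q')\subset Q^+$, and hence

$$\omega(Q')\le2^m\omega(Q^+).$$

The first slice has $\omega(Q)\le(\operatorname{diam}X)^m$. The last has $\omega(Q^+)\ge\beta^m$, again by (12) and Step 1. Multiply these inequalities and use $2(1+\rho^{-16})\le\rho^{-17}$. If $N_{\rm tot}$ is the total number of calls, we get

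$$\beta^m\le(\operatorname{diam}X)^m\,\rho^{-17mJ'}\,2^{-(N_{\rm tot}-J')/5},$$

which is (11). ∎

**Remark 3.2** Poor conditioning of $A$ forces $\rho$ to be small. This makes each evaluation more expensive, but it reduces the number of evaluations in the same proportion, since $J\log(1/\rho)=\log(r_0/r_J)$. For this reason no condition number appears in the final rate.

## 4. The bundle method and its rate of convergence

The method estimates $H$ at low accuracy, which is cheap. It then tries slices of increasing dimension on the proximal subproblem. Each outcome is checked by the tightness test, so a wrong guess costs oracle calls but cannot affect convergence.

**Algorithm 4.1 Slicing Bundle Method (SBM)**

Choose any $x^0\in\mathbb R^n$. Set $R_0:=2$ and $k:=0$.

**Major iteration.** Put

$$\ell:=2^k,\qquad\tau:=2^{-\ell},\qquad\mu:=\tau^7,\qquad s:=2^{-\sqrt\ell},$$
$$X:=x^k+[-R_k,R_k]^n,\qquad F:=T+\mu(\cdot-x^k).$$

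**Estimation step.** Let $b_0=0$, and let $b_1,\dots,b_n$ be the coordinate vectors multiplied by $s$. For each $j$, run CUT$(T-b_j,X,s^4)$ and use its certificate to form $y_j:=\sum_i\lambda_iz^i$. Let $H_k$ be the matrix with columns $(y_j-y_0)/s$, $j=1,\dots,n$.

**Trial steps.** A *trial* with data $(W,\rho)$ is a run of SR on $F$ and $X$ with

$$A=\Pi H_k|_W,\qquad\xi^0=\Pi y_0,\qquad r_0=s,\qquad J=\min\{j\mid\rho^js\le\tau^6\}.$$

Go through the following list, stopping as soon as a returned bundle is $\tau^{12}$-tight on $X$.

(a) Make trials with $W=\mathbb R^n$ and $\rho=2^{-2^i}$, for $i=k,k-1,\dots$, as long as $\rho\le1/(10n)$.

(b) Let $W_m$ be the span of $n-m$ leading right singular vectors of $H_k$. For $\kappa=1,2,4,\dots$ with $\kappa<n$, choose $W$ among $W_0,\dots,W_\kappa$ so as to maximize the least singular value of $A=\Pi H_k|_W$. If that value is positive, make a trial with
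$$\rho=\min\{1/(10n),\ 1/\|A\|,\ 1/\|A^{-1}\|\}.$$
Abandon this trial if it requires more than $600\kappa\ell$ oracle calls.

(c) Run CUT$(F,X,\tau^{12})$.

**Aggregation step.** Write the pairs of the tight bundle as $(z^i,w^i+\mu(z^i-x^k))$ with $w^i\in T(z^i)$, and let $\lambda$ be a certificate. Set

$$y^k:=\sum_i\lambda_iz^i,\qquad v^k:=\sum_i\lambda_iw^i,\qquad\varepsilon_k:=\sum_i\lambda_i\langle w^i-v^k,z^i-y^k\rangle .$$

**Serious or null step.** If $\tau\le\|y^k-x^k\|\le R_k-1$, take the serious step $x^{k+1}:=x^k-v^k/\mu$. Otherwise set $x^{k+1}:=x^k$. Put $R_{k+1}:=2R_k$ if $\|y^k-x^k\|>R_k-1$, and $R_{k+1}:=R_k$ otherwise. Increase $k$ by one and repeat. ∎

**Remark 4.1** Apart from oracle calls, SBM uses linear programs, singular value decompositions, and the convex programs that define largest inscribed ellipsoids. We assume that these are solved exactly. By Lemma 3.1, every major iteration is finite.

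**Remark 4.2** The transportation formula of [4] states that aggregating points of the graph of $T$ as above gives $\varepsilon_k\ge0$ and $v^k\in T^{\varepsilon_k}(y^k)$.

We add the subscript $k$ to $\ell,\tau,\mu$ when necessary. To count all the work, let $x[N]$ denote the center $x^k$ of the major iteration in which the $N$-th oracle call is made.

**Theorem 4.1** *Let $T$ be maximal monotone with domain $\mathbb R^n$ and $S\ne\emptyset$. For every choice of oracle answers, SBM has the following properties.*

*(i) Each serious step is an HPE step (3) with $\sigma=\tau_k\le1/2$. The sequence $\{x^k\}$ converges to some $\bar x\in S$, whether the number of serious steps is finite or infinite.*

*(ii) If (2) holds, then $\|x^{k+1}-\bar x\|\le(4\tau_k+2L\mu_k)\|x^k-\bar x\|$ at all serious steps with $k$ large. Moreover,*

$$\|x[N]-\bar x\|\le6\cdot2^{-N/(10^4n)}\quad\text{for all large }N.$$

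*(iii) If $T^{-1}$ is differentiable at $0$ and $d\ge1$, then*

$$\|x[N]-\bar x\|\le6\cdot2^{-N/(10^4d)}\quad\text{for all large }N.$$

*(iv) If $T^{-1}$ is differentiable at $0$ and $d=0$, then $\|x[N]-\bar x\|^{1/N}\to0$.*

**Proof.** The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, with $T$ and $x^0$ fixed.

[(i)] Put $q:=v^k+\mu(y^k-x^k)$. For the tight bundle of $F$, the left side of (6) equals $\varepsilon_k+\mu\sum_i\lambda_i\|z^i-y^k\|^2+\langle q,y^k-x\rangle$. Hence

$$\varepsilon_k+\langle q,y^k-x\rangle\le\tau^{12}\quad\text{for all }x\in X. \tag{17}$$

If $R_k$ is not doubled, then $B(y^k,1)\subset X$, so $\varepsilon_k+\|q\|\le\tau^{12}$. The quantity $E$ of Lemma 2.1 then satisfies

$$E=\|q\|^2/\mu^2+2\varepsilon_k/\mu\le2\tau^5\le\tau^4. \tag{18}$$

At a serious step this gives $E\le\tau^2\|y^k-x^k\|^2$, which is (3). By Lemma 2.1(ii), $\|x^k-x^*\|$ is nonincreasing for each $x^*\in S$.

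Fix $x^*\in S$ and put $D:=\|x^0-x^*\|$. Suppose that $R_k\ge D+2$, so that $x^*\in X$. Since $\varepsilon_k+\langle v^k,y^k-x^*\rangle\ge0$, inequality (17) implies

$$\|y^k-x^k\|\,(\|y^k-x^k\|-D)\le\langle y^k-x^k,y^k-x^*\rangle\le\tau^5\le1 .$$

Thus $\|y^k-x^k\|\le D+1$, and $R_k$ is not doubled. Consequently there are finitely many doublings, and all the boxes $X$ lie in one bounded set. A single constant $M\ge1$ therefore bounds all the operators $F$ and $T-b_j$ on their boxes.

Let $\hat x^k$ be the exact proximal point of $x^k$ with parameter $\mu_k$. For large $k$, (18) and Lemma 2.1(i) give $\|x^{k+1}-\hat x^k\|\le\tau^2$ at a serious step. At a null step they give $\|x^{k+1}-\hat x^k\|\le\tau+\tau^2$. In both cases,

$$\|x^{k+1}-\hat x^k\|\le2\tau_k,\qquad\mu_k(x^k-\hat x^k)\in T(\hat x^k),\qquad\|x^k-\hat x^k\|\le D. \tag{19}$$

As the graph of $T$ is closed, every cluster point $\bar x$ of $\{x^k\}$ lies in $S$. Since $\|x^k-\bar x\|$ is nonincreasing, the whole sequence converges.

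[(ii)] For $x^*\in S$ we have $\|\bar x-x^*\|\le\|x^k-x^*\|$. Hence $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,S)$. By (2) and (19), for large $k$,

$$\operatorname{dist}(\hat x^k,S)\le L\mu_k\|x^k-\hat x^k\|\le\tau_k .$$

At a serious step, $\|x^k-\bar x\|\ge\|x^k-\hat x^k\|\ge\tau-\tau^2\ge\tau/2$. Therefore

$$\|x^{k+1}-\bar x\|\le2\tau^2+2L\mu\|x^k-\hat x^k\|\le(4\tau+2L\mu)\|x^k-\bar x\| .$$

For steps of either kind, we obtain

$$\|x^k-\bar x\|\le6\tau_{k-1}=6\cdot2^{-\ell_k/2}\quad\text{for all large }k. \tag{20}$$

We now count the calls in one major iteration. By Lemma 3.1, the estimation step costs $O(\sqrt\ell)$, and (c) costs at most $60n\ell+O(1)$. In every trial,

$$J\le\frac{6\ell}{\log(1/\rho)}+1,\qquad\rho\tau^6<r_J\le\tau^6. \tag{21}$$

A trial in (a) has $m=0$ and costs at most $J+2n$. So the trials in (a) with index at least $i$ cost at most

$$12\cdot2^{-i}\ell+O(k) \tag{22}$$

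in total. All indices in (a) are at least 2, so (a) costs at most $3\ell+O(k)$. The budgets in (b) add up to at most $1200n\ell$.

Let $N_k$ be the number of calls in major iterations $0,\dots,k$. Since $\ell_0+\dots+\ell_k<2\ell_k$, we have $N_k\le5000n\ell_k$ for large $k$. If the $N$-th call is made in iteration $k$, then $N\le N_k$, and (20) proves (ii).

[(iii), (iv)] Assume (4). Then (2) and (20) hold. We first establish the following claim.

*Claim. Fix $\rho_*>0$. For all large $k$, every trial with $\rho\ge\rho_*$ that satisfies (9) satisfies all the hypotheses of Proposition 3.1, with $\bar\xi=\Pi\bar x$.*

Consider the estimation step. By (6) and monotonicity,

$$\langle v-b_j,y_j-x\rangle\le s^4\quad\text{whenever }x\in X,\ v\in T(x).$$

Put $e:=y_j-\bar x-Hb_j$. If $e\ne0$, take $v=b_j+s^2e/\|e\|$ and $x\in T^{-1}(v)$. By (4), $x=\bar x+Hv+o(s)$. Since $x^k\to\bar x$, this point lies in $X$ for large $k$. The last inequality then gives $\|e\|\le(1+\|H\|)s^2+o(s)$. Hence

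$$\|y_0-\bar x\|=o(s),\qquad H_k\to H. \tag{23}$$

Next let $\|v\|\le s$, and let $x(v)$ be the unique point of $F^{-1}(v)$. Thus $v-\mu(x(v)-x^k)\in T(x(v))$. For $x'\in T^{-1}(v)$, monotonicity gives $\langle x(v)-x^k,x(v)-x'\rangle\le0$. Hence, for large $k$ and uniformly in $v$,

$$\|x(v)-x^k\|\le\|x'-x^k\|\le1 .$$

In particular $B(x(v),1)\subset X$. Apply (4) at $v-\mu(x(v)-x^k)$, which is within $\mu$ of $v$, and use (23). Since $\mu=\tau^7$, we obtain, uniformly in $v$,

$$\|x(v)-\bar x-H_kv\|\le o(1)\|v\|+O(\mu)\le o(1)\max\{\|v\|,\tau^6\}.$$

By (21), $\tau^6\le r_J/\rho_*$. Projecting onto $W$ gives (10) for large $k$, uniformly in $W$ and in $\rho\ge\rho_*$. The condition on $\xi^0$ follows from (23). This proves the claim.

Suppose that $d=0$. Fix any $i$ so large that $\rho=2^{-2^i}$ is smaller than $1/(10n)$, $1/\|H\|$ and $1/\|H^{-1}\|$. By (23), the trial in (a) with this index satisfies (9) for large $k$. If it is reached, it returns a $\tau^{12}$-tight bundle, by the claim and Proposition 3.1. By (22), the major iteration then costs at most $12\cdot2^{-i}\ell+o(\ell)$. Since $i$ can be arbitrarily large, $N_k=o(\ell_k)$. Together with (20), this proves (iv).

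Suppose now that $d\ge1$. Let $\kappa$ be the least power of 2 with $\kappa\ge d$, so that $\kappa<2d$. We show that, for large $k$, (b) and (c) together cost at most $2400d\ell$.

If $\kappa\ge n$, the budgets in (b) add up to less than $600\kappa\ell<1200d\ell$. Since $n<2d$, (c) costs at most $120d\ell+O(1)$, and the bound follows.

If $\kappa<n$, then $W_d$ is one of the candidates in the trial with index $\kappa$. Since $H_k\to H$ and $H$ has rank $n-d$, the subspace $W_d$ converges to $(\ker H)^\perp$. By (5), the least singular value of $\Pi H_k|_{W_d}$ has a positive limit. For the subspace actually chosen, $\|A\|$ and $\|A^{-1}\|$ are therefore bounded for large $k$. Thus $\rho$ is bounded away from zero, and the claim applies. We have $m\le\kappa$ and $\log(1/\rho)>3$, so (21) shows that (11) is at most

$$2\ell+5\kappa(12\ell+17\cdot6\ell)+O(1)\le572\kappa\ell+O(1).$$

For large $k$, this trial, if reached, stays within its budget and returns a $\tau^{12}$-tight bundle. Hence (c) is not run, and (b) costs at most $600(2\kappa-1)\ell<2400d\ell$.

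In both cases the major iteration costs at most $2403d\ell+o(\ell)$. It follows that $N_k\le5000d\ell_k$ for large $k$, and (20) proves (iii). ∎

**Corollary 4.1** *Let $T$ be maximal monotone with domain $\mathbb R^n$. For almost every $b$ in the range of $T$, the inclusion $b\in T(x)$ has a unique solution $\bar x$, and Theorem 4.1(iii) or (iv) applies to SBM run on $T-b$. Furthermore:*

*(i) If $T$ is single-valued and locally Lipschitz, then $d=0$ for almost every such $b$.*

*(ii) If the graph of $T$ is semialgebraic, then $d=\dim T(\bar x)$ for almost every such $b$.*

**Proof.** The first assertion follows from Theorem 2.1. In case (i), let $K$ be a Lipschitz constant of $T$ near $\bar x$. Then (4) gives $\|v\|\le K\|Hv\|+o(\|v\|)$, so $H$ is injective.

In case (ii), $T^{-1}$ is a semialgebraic map on the set where it is single-valued, and this set contains almost every point of the range. By semialgebraic stratification [1], the map is defined, of class $C^1$ and of constant rank on a neighborhood of almost every such $b$. By the constant rank theorem, its fiber $T(\bar x)$ is a manifold of dimension $d$ near $b$. This fiber is convex, so its dimension is $d$. ∎

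It remains to show that the exponents in Theorem 4.1 have the right order. We adapt the resisting oracle of Nemirovski and Yudin [15], choosing its scales so that (4) holds.

**Theorem 4.2** *Let $1\le d\le n$. Consider any deterministic method that produces an estimate $x[N]$ after $N$ oracle calls. There are a maximal monotone operator $T$ with domain $\mathbb R^n$, satisfying (4) with $\dim\ker H=d$, and valid oracle answers such that*

$$\|x[N]-\bar x\|\ge\tfrac12\,2^{-18N/d}\quad\text{for all }N\ge1 .$$

**Proof.** We construct a convex function $f$ on $\mathbb R^d$ and take $T(x,x')=\partial f(x)\times\{x'\}$ on $\mathbb R^d\times\mathbb R^{n-d}$. Only the first $d$ coordinates matter below. Each estimate $x[N]$ is treated as an extra query, whose answer is withheld. The queries are grouped into phases $p=0,1,\dots$ of $d$ queries each.

Phase $p$ has a center $c^p$, with $c^0=0$. Put $\pi_p:=512^{-p}$ and

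$$\phi_p^-(x):=8^{-p}\|x-c^p\|_\infty-\tfrac32\pi_p,\qquad\phi_p^+(x):=8^{-p}\|x-c^p\|_\infty+\tfrac12\pi_p .$$

We maintain a list of convex functions, and add $\phi_p^-$ to it when phase $p$ begins. Given a query $z$, choose a coordinate $i$ that maximizes $|z_i-c_i^p|$ among those not yet used in this phase. Choose $\sigma_i\in\{-1,1\}$ with $\sigma_i(z_i-c_i^p)\ge0$, and add the function

$$x\mapsto\tfrac12\pi_p+8^{-p}\sigma_i(x_i-c_i^p). \tag{24}$$

Answer with a subgradient at $z$ of the maximum of the current list. At the end of the phase set $c^{p+1}:=c^p-64^{-p}\sigma$. Let $f$ be the supremum of all functions ever listed.

*The answers are valid for $f$.* Every function of phase $p$ is at most $\phi_p^+$. By the triangle inequality,

$$\phi_{p+1}^+\le\tfrac18\phi_p^-+\left(\tfrac3{16}+\tfrac18+\tfrac1{1024}\right)\pi_p\le\tfrac18\phi_p^-+\tfrac78\cdot\tfrac12\pi_p\le\max\{\phi_p^-,\tfrac12\pi_p\}\le\phi_p^+ .$$

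In particular $f$ is finite, convex and 1-Lipschitz. At a query $z$ of phase $p$, the current maximum is at least $\max\{\phi_p^-(z),\pi_p/2\}$. No function of a later phase exceeds it at $z$. By the choice of $i$, neither does a later function of the same phase. Hence the answer is a subgradient of $f$ at $z$, and

$$f(z)\ge\pi_p/2. \tag{25}$$

*Condition (4) holds.* Let $a:=\lim c^p$. With the signs of phase $p$,

$$\|a-c^p\|_\infty\le\tfrac{64}{63}\,64^{-p},\qquad\sigma_i(a_i-c_i^p)\le-\tfrac{62}{63}\,64^{-p}.$$

So $\phi_p^-$ and the functions (24) are negative at $a$. On the other hand, with $t:=\|x-a\|_\infty$,

$$f(x)\ge\phi_p^-(x)\ge8^{-p}(t-3\cdot64^{-p})\quad\text{for all }p .$$

It follows that $f(a)=0=\min f$. Also $f(x)\ge t-3$, so $(\partial f)^{-1}(v)\ne\emptyset$ when $\|v\|_1<1$.

Let $v\in\partial f(x)$ with $t>0$, and let $p$ be the least index with $4\cdot64^{-p}\le t$. Then $\|v\|_1\ge f(x)/t\ge8^{-p}/4$. If $\|v\|_1<1/4$, then $p\ge1$, and so

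$$t<256\cdot64^{-p}\le4096\,\|v\|_1^2 .$$

Thus $(\partial f)^{-1}$ is differentiable at $0$ with derivative zero. The operator $T$ satisfies (4) with $\bar x=(a,0)$ and $H=\operatorname{diag}(0,I_{n-d})$.

Finally, $x[N]$ is the $2N$-th query, so it belongs to a phase $p\le2N/d$. By (25) and the Lipschitz property of $f$, its distance to $\bar x$ is at least $\pi_p/2\ge\frac12\,2^{-18N/d}$. ∎

Since (4) implies (2), the case $d=n$ also shows that the order $N/n$ in Theorem 4.1(ii) cannot be improved under (2) alone.

## 5. Concluding Remarks

For operators with full domain whose inverse is differentiable at zero with corank $d\ge1$, the asymptotic worst-case cost of one more correct digit is $\Theta(d)$ oracle calls for deterministic methods. A hybrid proximal bundle method attains this cost without knowing $d$, and it still converges when differentiability fails.

The result is asymptotic. The value of $N$ from which the bounds hold depends on $n$, on $x^0$ and on $T$, in particular on the remainder in (4). We have not tried to optimize the constant $10^4$. The subproblems of SBM are also more expensive than the quadratic programs of [3,20]. We do not know whether the same rate can be reached with quadratic programs and a bundle of bounded size, or what should replace $d$ when the solutions are not isolated.

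## REFERENCES

1. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.
2. R.S. Burachik, A.N. Iusem, and B.F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.
3. R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter. Bundle methods for maximal monotone operators. In *Ill-posed Variational Problems and Regularization Techniques*, pages 49–64. Springer, 1999.
4. R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter. ε-Enlargements of maximal monotone operators: Theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–44. Kluwer, 1999.
5. J.V. Burke and M. Qian. On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating. *Mathematical Programming*, 88:157–181, 2000.
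6. B. Cox, A. Juditsky, and A. Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444, 2015.
7. D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Foundations of Computational Mathematics*, 25, 2025.
8. I. Fomin and A.V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
9. E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.
10. L.G. Khachiyan. An inequality for the volume of inscribed ellipsoids. *Discrete and Computational Geometry*, 5:219–222, 1990.
11. Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.
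12. R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Mathematical Programming*, 104:583–608, 2005.
13. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22:130–185, 1976.
14. A. Nemirovski, S. Onn, and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.
15. A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
16. J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.
17. R.T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.
18. R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
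19. A. Rodomanov and Yu. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340, 2021.
20. C.A. Sagastizábal and M.V. Solodov. On the relation between bundle methods for maximal monotone inclusions and hybrid proximal point algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 441–455. Elsevier, 2001.
21. M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.
22. M.V. Solodov and B.F. Svaiter. A hybrid projection–proximal point algorithm. *Journal of Convex Analysis*, 6:59–70, 1999.
23. M.V. Solodov and B.F. Svaiter. Error bounds for proximal point subproblems and associated inexact proximal point algorithms. *Mathematical Programming*, 88:371–389, 2000.
24. S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.
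25. Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.
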